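# SPROUT: Near-Optimal Registration of Dense, Piecewise Smooth Scans with Unknown Scale in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that registers a 3D point cloud to a surface scan when the correspondences, the overlap, and the scale are all unknown. Measure lengths in units of the noise bound. We assume that both clouds have radius at most $L$ and have $O(\rho^2)$ points in every ball of radius $\rho\ge1$, and that the scale lies in a bounded range. We also assume that the target is given as a bounded number of sheets, each within $O(1)$ of a Lipschitz graph of small slope $s$. For every fixed $\varepsilon>0$, the algorithm minimizes the all-to-all *Truncated Least Squares* (TLS) cost up to an additive error $\varepsilon L^2$, in time $L^{2+O(1/\log(1/s))}$ and with high probability. There is no bound on curvature, and the holes, outliers, and noise may be adversarial. In particular, when the target samples a fixed piecewise $C^1$ surface with $n=\Theta(L^2)$ points, the error is $\varepsilon n$ and the time is $O(n^{1+\gamma})$ for every $\gamma>0$. The same guarantee holds for the truncated closest-point cost and for a relaxed consensus count. The proof rests on a counting theorem: once the locally planar part of the target is subtracted, the nearby poses that still score well behave like a two-parameter family, although a similarity has seven parameters. The constants are large, and the result is theoretical.

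## I. Introduction

*Point cloud registration* asks for the rotation, translation, and possibly scale that best align two sets of 3D points. Most global methods rely on a front-end that proposes correspondences, and they fail when too few of the proposals are correct.

Yang, Shi, and Carlone [1] showed that their solver TEASER can dispense with the front-end by pairing every source point with every target point. For clouds of $n$ points this creates $n^2$ correspondences, about $n^4$ pairwise measurements, and a maximum clique problem. Their correspondence-free experiment uses 100 points and known scale.

Faster methods test hypotheses generated from small samples. For two surface scans, enumerating the images of one source triangle gives on the order of $n^{3/2}$ hypotheses when the scale is known and $n^2$ when it is not. On a nearly flat surface, a constant fraction of these hypotheses can have large overlap. The best one may differ from the others only in how it aligns holes or small ripples.

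We show that this enumeration can be avoided. Our algorithm, SPROUT (*Surface Patch Registration under OUTliers*), needs no initial guess and no distinctive features.

**Contribution.** Our first contribution (Section V) splits the objective into *bands*. Each band is planar at one length scale and has nearly zero mean on every plane at a slightly larger one.

Our second contribution (Section VI) is the counting theorem. It shows that a pose with a large score in one band can be followed from a small patch to the whole cloud with little branching.

Our third contribution (Sections VII and VIII) is an end-to-end guarantee. Suppose that both clouds have radius $L$ and quadratic growth, that the scale is bounded, and that the target is given as boundedly many sheets of small slope $s$. Then SPROUT attains additive error $\varepsilon L^2$ in time $L^{2+O(1/\log(1/s))}$, for fixed $\varepsilon$ (Theorem 6). For dense scans of a fixed piecewise $C^1$ surface the time is $O(n^{1+\gamma})$ for every $\gamma>0$, and the sheets need not be given (Corollary 7). We know of no earlier worst-case guarantee of this kind, even for known scale.

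## II. Related Work

### A. Correspondence-based Methods

TEASER [1] estimates scale, rotation, and translation in cascade, and certifies the rotation through a semidefinite relaxation. Peng *et al.* [2] and Carlone [3] analyze related relaxations. These methods read all putative correspondences, so they take at least quadratic time on all-to-all input.

### B. Correspondence-free Methods

**Local and Sampling Methods.** ICP [4] needs a good initial guess. Dual-Bootstrap ICP [5] grows an alignment outward from a small region, as we do, but has no global guarantee. 4PCS [6] and Super4PCS [7] accelerate the search for congruent bases. Their cost depends on the number of candidate pairs and bases.

**Global Methods.** Go-ICP [8] uses branch-and-bound. Approximate point pattern matching has a long history [9]–[12]; for example, Cardoze and Schulman [10] obtain time roughly $n^3$ for rigid motions in 3D. Recent work treats exact planar alignment [13], error bounds under limited overlap [14], and Fourier alignment of complete surfaces [15]. The last of these lists partial alignment as future work.

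**Images and Volumes.** Standard FFT search aligns two $L\times L$ images rigidly in time $O(L^3\log L)$, and [16] accelerates it for small shifts. A full rotational search over $L^3$ voxels takes $O(L^4)$ operations in [17]. Korman *et al.* [18] match images with additive error using few queries, and ask for a faster running time.

### C. Tools

Pruning a search tree by an orthogonality bound is the idea behind the Goldreich–Levin and Kushilevitz–Mansour algorithms [19]. Our planar approximation uses the boosting argument of [20]. The induction in Lemma 9 follows butterfly factorizations [21] and the submultiplicativity argument in [22]. Applying the Balog–Szemerédi and Freiman theorems to the graph of a function is an idea of Gowers [23].

## III. Notations and Preliminaries

**Geometry.** The noise bound is the unit of length. In a given frame we write $y=(y_h,y_3)$, with horizontal part $y_h\in\mathbb R^2\cong\mathbb C$. A *$\lambda$-square* is a square of the grid $\lambda\mathbb Z^2$, and a *$\lambda$-cube* is defined likewise. A point lies *over* a square if its horizontal part is in that square.

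**Asymptotics.** Constants in $O(\cdot)$, and constants $c,C>0$, may depend on the fixed parameters $\kappa,s,\varepsilon$, but not on $L$ or the data. Constants written $C(\kappa)$ depend only on $\kappa$. Constants in exponents of $L$ are absolute. The symbol $\tilde O$ also hides a constant power of $\log L$. We assume that $L$ is large, since otherwise a grid search suffices.

We count real arithmetic operations, including rounding and drawing uniform numbers. *With high probability* means with probability $1-L^{-b}$ for any prescribed constant $b$.

**Additive Structure.** For a finite $Z\subset\mathbb Z^3$, let $E(Z)$ count the solutions of $z_1+z_2=z_3+z_4$ in $Z$. The Balog–Szemerédi–Gowers theorem and Freiman's theorem [24, Ch. 2 and 5] give the following.

**Lemma 1 (Large Energy).** *For every $K$ there are $q$ and $K'$ with the following property. If $E(Z)\ge|Z|^3/K$, then there are a homomorphism $\Pi:\mathbb Z^q\to\mathbb Z^3$ and a box $\mathcal B=\prod_l[-N_l,N_l]$, with $N_l\ge1$ and $\prod_lN_l\le K'|Z|$, such that a translate of $\Pi(\mathcal B\cap\mathbb Z^q)$ contains at least $|Z|/K'$ points of $Z$.*

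## IV. Robust Registration without Correspondences

We are given finite sets $A,B\subset\mathbb R^3$ within distance $L$ of the origin. A *pose* is a map $g(x)=\sigma Rx+t$ with $R\in\mathrm{SO}(3)$. With all-to-all correspondences, the TLS cost of [1] is

$$\sum_{a\in A}\sum_{b\in B}\min\big(|b-ga|^2,1\big)=|A||B|-S(g),\qquad S(g)=\sum_{a\in A}f(ga),\tag{1}$$

where $f(y)=\sum_{b\in B}(1-|y-b|^2)_+$. We maximize the *score* $S$.

We also allow two other choices of the *field* $f$. The field $(1-\operatorname{dist}(y,B)^2)_+$ gives the truncated closest-point cost. The field $\min\{1,(1+\varepsilon-\operatorname{dist}(y,B))_+/\varepsilon\}$ gives a score between the consensus counts at tolerances $1$ and $1+\varepsilon$.

We call the input a *$(\kappa,s)$-instance*, where $\kappa\ge1$, if the following hold.

- **(A1) Quadratic growth.** Each cloud has at most $\kappa\rho^2$ points in every ball of radius $\rho\ge1$.
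- **(A2) Sheets.** The cloud $B$ is given with a partition into at most $\kappa$ *sheets*. Each sheet comes with an orthonormal frame in which any two of its points satisfy $|b_3-b'_3|\le s|b_h-b'_h|+\kappa$.
- **(A3) Scale.** The scale $\sigma$ ranges over a given closed subinterval of $[1/\kappa,\kappa]$, possibly a single point.

Each sheet lies within distance $\kappa$ of the graph $\Gamma$ of the $s$-Lipschitz function $F(x)=\min_b(b_3+s|x-b_h|)$. The source $A$ need not lie on a surface.

By adding the sheets one at a time, we write $f$ as a sum of one field per sheet. Each of these takes values in $[0,M]$ with $M=C(\kappa)$, is $O(1)$-Lipschitz, and vanishes at distance more than $2$ from its sheet. After bucketing $B$, each can be evaluated in $O(1)$ time.

**Cells.** Cover $\mathrm{SO}(3)$ by finitely many smooth bi-Lipschitz charts, each with a parameter $\vartheta$ in a cube, and treat the charts separately. For a cube $P\subset\mathbb R^3$ with center $o$ and side $r$, give a pose the coordinates $(go,r\sigma,r\vartheta)\in\mathbb R^7$. Distance in these coordinates is comparable to $\max_{x\in P}|gx-g'x|$.

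A *$(P,\lambda)$-cell* is the set of admissible poses in a closed $\lambda$-cube of these coordinates. The *global* cells are those with $P=[-L,L]^3$.

## V. Decoupling the Score across Length Scales

**Parameters.** Choose $\omega$ comparable to $1/\log(1/s)$, with $1/\omega$ an even integer at least $6$. Set

$$\alpha=\omega^2,\qquad k=L^\omega,\qquad\lambda_j=L^{j\alpha}.$$

Let $J$ be the integer with $k^4\lambda_J^2=L$. By enlarging $L$ and shrinking $\varepsilon$ by constant factors, we may assume that $L^\alpha$ is a power of two. Put

$$\theta=\frac{\varepsilon}{2\kappa J+3},\qquad\theta_1=\frac{\theta\omega}{C(\kappa)},\qquad\eta=\frac{\theta_1}{C(\kappa)},$$

with sufficiently large constants $C(\kappa)$.

The first step replaces the field of a sheet by a field built from a few planes per square.

**Proposition 2 (Planar Approximation).** *Let $f$ be the field of one sheet, and let $\lambda=\lambda_j$. In time $\tilde O(L^2)$ we can compute, with high probability, an $O(1)$-Lipschitz function $f_j:\mathbb R^3\to[0,M]$ with the following properties on every $\lambda$-square $Q$.*

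1. *There are $O(1)$ affine functions $\pi_l$, of slope $O(1)$, whose graphs over $Q$ are within $O(\lambda)$ of the sheet. Over $Q$, the value $f_j(y)$ is an $O(1)$-Lipschitz function of $y_h/\lambda$ and of the offsets $y_3-\pi_l(y_h)$ clipped to $[-1,1]$. It vanishes when all offsets have magnitude at least $1$.*
2. *For every affine $\pi$, the mean of $(f-f_j)(x,\pi(x))$ over $x\in Q$ has magnitude at most $\eta$.*

*For $j=0$ we may take $f_0=f$.*

A proof is given in Appendix A. The *bands* of a sheet are

$$\varphi_j=f_j-f_{j+1}\quad(0\le j<J),\qquad\varphi_J=f.$$

A pose $g$ is *active* in a band if $|\sum_{a\in A}\varphi_j(ga)|\ge\theta L^2$.

A cell of width $\lambda_j$ can contain many poses that differ at the noise level. However, $f_j$ distinguishes them only through a few linear conditions per point.

**Proposition 3 (Local Solver).** *Let $P$ have side $r\in[k\lambda_j^2,2L]$. Let $\psi$ be a band $\varphi_j$ with $j<J$, or the sum of $f_j$ over all sheets. After we draw $O(\log L)$ random points of $A\cap P$, the following hold with high probability.*

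1. *For every pose $g$, the sum $\sum_{a\in A\cap P}\psi(ga)$ can be estimated within $\eta r^2$ in time $\tilde O(1)$.*
2. *Every $(P,\lambda_j)$-cell can be split, in time $\tilde O(1)$, into $\tilde O(1)$ closed convex polytopes on each of which this sum varies by at most $\eta r^2$.*

This proof is also in Appendix A.

## VI. Finding Active Poses by Growing a Patch

Fix a sheet and a band $\varphi_j$, and write $\lambda=\lambda_j$ and $\lambda^+=\lambda_{j+1}$. The band is supported within distance $C_1\lambda^+$ of the sheet, for some constant $C_1$. For a cube $P$, let $S_P(g)=\sum_{a\in A\cap P}\varphi_j(ga)$.

### A. The Counting Theorem

Fix a pose $g^\circ$ with scale $\sigma^\circ$. Call $a\in A$ an *inlier* if $g^\circ a$ is within $C_1\lambda^+$ of the sheet. Let $P$ be a cube with center $o$ and side $r$ that contains an inlier, and put $\rho=\sigma^\circ r$.

Three inliers $a_1,a_2,a_3$ are *anchors* for $P$ if each $(g^\circ a_m)_h$ is within $\rho/10$ of $(g^\circ o)_h+\rho\exp(2\pi\mathrm im/3)$. A pose $g$ is *consistent* if it maps the three anchors within $O(\lambda^+)$ of the sheet and $|S_P(g)|\ge\theta_1r^2/2$.

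**Theorem 4 (Few Consistent Poses).** *Consider a $(\kappa,s)$-instance with $s$ below an absolute constant. Let $j<J$ and $k^3\lambda^2\le r\le L$, and fix anchors for $P$. For $\lambda\le d\le O(k\lambda)$, the consistent poses within distance $d$ of $g^\circ$, in the coordinates of $P$, meet at most*

$$L^{O(\alpha)}(d/\lambda)^{2+e}$$

*of the $(P,\lambda)$-cells, where $e=O(1/\log(1/s))$ depends only on $s$.*

The proof occupies Appendices B–D. The anchors leave four free parameters, namely the similarities that slide the patch along the sheet. For a zero-mean image in the plane, orthogonality removes two more.

A rough sheet is harder, because small changes of height and tilt select different images. We use Lemma 1 to show that, at all but boundedly many length scales, only polylogarithmically many images have to be considered.

### B. Patch Growing

Let $P\subset P'$ be cubes whose sides have ratio $k$. The *children* of a $(P,\lambda)$-cell are the $O(k^4)$ cells of type $(P',\lambda)$ that meet it.

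> **Algorithm 1: Patch Growing (one trial)**
>
> 1. Draw a uniform power of two $r_0\in[k^3\lambda^2,k^4\lambda^2)$ and a uniform seed $a\in A$. For each $l\ge0$ with $r_l=r_0k^l<L$, let $P_l$ be the $r_l$-cube containing $a$.
> 2. For each $l$, draw three uniform points of $A$ within $3r_l$ of the center of $P_l$.
> 3. List the $(P_0,\lambda)$-cells whose poses map the first triple within $O(\lambda^+)$ of the sheet.
> 4. For $l=1,2,\dots$, test the children of every listed cell. A child *passes* if it maps the $l$-th triple within $O(\lambda^+)$ of the sheet, and Proposition 3 finds a pose in it with estimated $|S_{P_l}|\ge\frac34\theta_1r_l^2$. Replace each cell by its passing children, but discard all of them if there are more than $k^eL^{C_2\alpha}$.
> 5. Output the global $\lambda$-cells that meet a listed cell.

Here $C_2$ is an absolute constant. A trial is aborted if it exceeds the time bound below.

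**Theorem 5 (Lists of Active Poses).** *On a $(\kappa,s)$-instance with $s$ below an absolute constant, $\tilde O(1)$ trials take time $L^{2+e+O(\omega)}$. With high probability, their output includes every global $\lambda_j$-cell that contains a pose active in $\varphi_j$.*

A proof is given in Appendix E. Step 4 enforces the branching bound by discarding cells. We therefore need Theorem 4 only along the branch of the pose we are looking for.

## VII. From Lists to a Near-Optimal Pose

An optimal pose may be inactive in all the fine bands. It is then tempting to ignore those bands. This is unsafe, because they may be negative at most nearby poses. When that happens, however, those nearby poses are active and have already been listed. The size of the list then pays for an exhaustive search of the region.

Let $S_j(g)$ be the sum of $f_j(ga)$ over all sheets and all $a\in A$, so that $S_0=S$.

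> **Algorithm 2: SPROUT**
>
> 1. Compute the bands. Let $\mathcal L_j$ be the union, over all sheets, of the lists from Theorem 5. Set $\mathcal C_j=\mathcal L_j$.
> 2. For $j=J,\dots,0$ and each $Q\in\mathcal C_j$, split $Q$ into polytopes on which $S_j$ varies by at most $\theta L^2$. For each polytope $E$:
>    - Draw $O(\log L)$ uniform poses from $E$ as candidates.
>    - For each $i<j$, let $n_i(Q)$ count the cells of $\mathcal L_i$ inside $Q$. If $E$ meets at most $2J\cdot6^7n_i(Q)$ global $\lambda_i$-cells, add all of them to $\mathcal C_i$.
> 3. Estimate the score of each candidate within $\theta L^2$, and return the best one. If there is none, return any admissible pose.

## VIII. Performance Guarantees

**Theorem 6 (Registration to Lipschitz Sheets).** *There are absolute constants $s_0,C_0>0$ such that the following holds for all fixed $s\in(0,s_0]$, $\kappa\ge1$, and $\varepsilon\in(0,1)$. On every $(\kappa,s)$-instance, and for each of the three fields of Section IV, SPROUT runs in time*

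$$O\big(L^{2+C_0/\log(1/s)}\big).$$

*With high probability, it returns an admissible pose $\hat g$ with $S(\hat g)\ge\max_gS(g)-\varepsilon L^2$.*

**Corollary 7 (Piecewise Smooth Scans).** *Let $\mathcal M$ be a fixed compact set that is an embedded $C^1$ surface away from finitely many curves of finite length. Assume (A1) and (A3), and assume that $B$ lies within distance $\kappa$ of the dilate $L\mathcal M$. For all fixed $\gamma,\varepsilon>0$, the guarantee of Theorem 6 can be attained in time $O(L^{2+\gamma})$ without being given any sheets. The constants may depend on $\mathcal M$ and $\gamma$. If $n=|A|+|B|\ge L^2/\kappa$, this gives error $\varepsilon n$ in time $O(n^{1+\gamma})$.*

Both proofs are in Appendix F.

**Remark 8 (Estimation Contract).** Suppose that every pose outside some neighborhood of the ground truth scores more than $\varepsilon L^2$ below the ground truth. Then $\hat g$ lies in that neighborhood with high probability. Without such a margin, $S(\hat g)+\varepsilon L^2$ is still an upper bound on the optimum with high probability. The probability is over the algorithm's own random choices, so this bound is not a deterministic certificate.

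## IX. Conclusion

Dense, piecewise smooth scans can be registered to any fixed additive accuracy per point in almost-linear time, without correspondences and with unknown scale in a bounded range. The main ingredient is a count of well-scoring poses that needs no bound on curvature.

Three limitations remain. The dependence on $\varepsilon$ passes through Freiman's theorem and is far from practical. For rough sheets, the exponent approaches the linear one only as the slope tends to zero. Finally, we do not know how to certify the result deterministically in comparable time.

## Appendices

### A. Proofs of Propositions 2 and 3

**Planar approximation.** For $j=0$, take $O(1)$ horizontal planes at consecutive integer heights that cover the support over $Q$. Their clipped offsets determine $y_3$ on that support, so $f$ has the required form.

Now let $j>0$. Choose a constant $b\le1/4$ such that $f$ varies by at most $\eta/4$ over distance $b$, and let $T_b(w)=(1-|w|/b)_+$. Let $\chi:Q\to[0,1]$ be $O(1/\lambda)$-Lipschitz, zero on the boundary, and equal to $1$ outside a fraction $\eta/(4M)$ of $Q$. A *plate* is a function

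$$p_\pi(y)=\chi(y_h)\,T_b(y_3-\pi(y_h)),\qquad\pi\text{ affine}.$$

Start with $H=0$. Whenever we find a plate with $|\langle f-H,p_\pi\rangle|\ge\eta b\lambda^2/4$, add $\pm\eta p_\pi/4$ to $H$, using the sign of the inner product, and clip the result to $[0,M]$. Since $\|p_\pi\|_2^2\le b\lambda^2$, this lowers $\|f-H\|_2^2$ over $Q$ by at least $\eta^2b\lambda^2/16$. The initial value is $O(\lambda^2)$, so there are $O(1)$ steps.

At every step, the supports of $f$ and $H$ meet each vertical line within $O(1)$ known intervals of total length $O(1)$. The plane of an accepted plate therefore passes within $b$ of these intervals over a constant fraction of $Q$. By induction it has slope $O(1)$ and stays within $O(\lambda)$ of the sheet.

To find a plate, draw three uniform points of $Q$, with heights uniform in the unit neighborhood of their intervals, and take the plane through them. Suppose that some plate has an inner product of magnitude at least $\eta b\lambda^2/2$. With constant probability the sampled plane is close enough to it to be accepted. Each trial is checked by quadrature in time $O(\lambda^2)$. We stop after $O(\log L)$ consecutive failures, and with high probability no such plate then remains.

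Let $f_j$ be the vertical convolution of $H$ with $T_b/b$. Property 1 holds by construction. For property 2, inserting $\chi$ changes the mean by at most $\eta/4$, and so does convolving $f$ with $T_b/b$. What remains is $\langle f-H,p_\pi\rangle/(b\lambda^2)$, which has magnitude at most $\eta/2$. ∎

**Local solver.** The function $\psi$ is bounded and $O(1)$-Lipschitz, and $|A\cap P|=O(r^2)$. Apply Hoeffding's inequality on a polynomial-size net of the poses at which the sum can be nonzero. This shows that $O(\log L)$ samples estimate the sum within $\eta r^2/4$ at all poses simultaneously.

Within a cell, the image of a sampled point moves by $O(\lambda_j)$, so it lies over $O(1)$ squares. Its offsets from their planes are affine in the cell coordinates, up to an error $O(\lambda_j^2/r)=o(1)$.

Split the cell into $O(1)$ small cubes, so that the arguments $y_h/\lambda_j$ are nearly constant. Then cut along a fine constant grid of levels in $[-1,1]$ for every linearized offset. This uses $O(\log L)$ hyperplanes in $\mathbb R^7$. On each resulting polytope, the estimate varies by at most $\eta r^2/2$. ∎

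### B. An Orthogonality Bound on Lipschitz Graphs

Call a set in $\mathbb R^4\times\mathbb R^2$ *$s$-flat* if it lies on the graph of an $s$-Lipschitz function of the first four coordinates. Write $\mathbf e(x)=\exp(2\pi\mathrm ix)$.

**Lemma 9.** *Let $s$ be small. Let $\mu$ be a complex measure on an $s$-flat set over a unit cube. Let $Y$ be an $s$-flat set over a cube of side $K\ge1$, with at most one point over each unit grid cube. Then*

$$\sum_{y\in Y}\Big|\int\mathbf e(x\cdot y)\,d\mu(x)\Big|^2\le O\big(K^{4+O(1/\log(1/s))}\big)\sum_Q|\mu|(Q)^2,$$

*where $|\mu|(Q)$ is the total variation over the $(1/K)$-cube $Q$.*

*Proof.* For an integer $K$, let $m(K)^2K^4$ be the best possible coefficient on the right. We use one device repeatedly. If $u(x),v(y)\in[-1,1]^6$, then

$$\mathbf e(u\cdot v)=\sum_{\nu}\frac{(2\pi\mathrm i)^{|\nu|}}{\nu!}u^\nu v^\nu,$$

where $\nu$ runs over multi-indices. Multiplying $\mu$ by $u^\nu$ does not increase $|\mu|$, and $|v^\nu|\le1$. By the triangle inequality, a phase $u\cdot v$ can therefore be removed at the cost of an absolute factor.

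First let $K=K_0=\lfloor1/(4s^2)\rfloor$. After translations, the last two coordinates of $x$ and $y$ have norms at most $2s$ and $2sK_0$, so their product is a removable phase. So are the errors made by rounding the first four coordinates of $x$ to $K_0^{-1}\mathbb Z^4$ and those of $y$ to $\mathbb Z^4$. Parseval's identity for the discrete Fourier transform now bounds $m(K_0)$ by an absolute constant.

Next let $K=K_1K_2$. Divide the support of $\mu$ into parts $U$ over $(1/K_1)$-cubes, and divide $Y$ into parts $V$ over $K_1$-cubes. Pick $x_U\in U$ and $y_V\in V$. For $x\in U$ and $y\in V$,

$$x\cdot y=x_U\cdot y+(x-x_U)\cdot y_V+(x-x_U)\cdot(y-y_V).$$

The last phase is removable. Put $c_{UV}=\int_U\mathbf e((x-x_U)\cdot y_V)\,d\mu$. Flatness is preserved by translation and dilation, so

$$\sum_{y\in V}\Big|\sum_Uc_{UV}\,\mathbf e(x_U\cdot y)\Big|^2\le m(K_1)^2K_1^4\sum_U|c_{UV}|^2,$$

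$$\sum_V|c_{UV}|^2\le m(K_2)^2K_2^4\sum_{Q\text{ under }U}|\mu|(Q)^2.$$

Thus $m(K_1K_2)\le Cm(K_1)m(K_2)$ with $C$ absolute. It follows that $m(K_0^l)\le C^l$ for another absolute $C$. Rounding $K$ up to a power of $K_0$ finishes the proof. ∎

### C. The Structure of the Support of a Band

Fix a band with $j<J$. For $m\in\mathbb Z^2$, $p\in\lambda^{-1}\mathbb Z^2$, and $c\in\mathbb Z$, define the *tile*

$$\{y:\ y_h\in\lambda(m+[0,1]^2),\ \ y_3-p\cdot y_h\in[c,c+1]\}.$$

By Proposition 2, the support of the band is covered by $O(1)$ tiles over each $\lambda$-square, all with $|p|=O(1)$. Fix such a cover.

Let $\delta\in(0,\alpha/2]$ be a constant, to be chosen in Appendix D. Let $\ell_i$ be the power of two nearest to $\lambda^+L^{i\delta}$, and let $I$ be the first index with $\ell_I\ge k^2\lambda$.

**Lemma 10.** *For each $1\le i\le I$, the tiles can be divided into special, rough, and slab tiles with the following properties.*

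*(a) Each tile is special for a number of indices that is bounded independently of $\delta$.*

*(b) Let $Y_0$ be a subset of $g^\circ A$ in an $\ell_i$-cube. There is a union $V$ of $\lambda$-squares, covering at most a fraction $\eta$ of each $\ell_i$-square, with this property. If the points of $Y_0$ are displaced by vectors within $o(1)$ of a common vector $v$, and $v_h\notin V$, then at most $\eta\ell_i^2$ of them land in rough tiles.*

*(c) Over each $\ell_{i+2}$-square, the slab tiles form $O(1)$ groups. Each group has a plane and a thickness $T\ge1$ such that the vertical offset $w$ from the plane satisfies $|w|\le T$ on the group. Moreover, there is a constant $K_*$ with this property. In each group with $T\ge K_*$, select the points where $w$ lies in some interval of length $T/K_*$. Then the horizontal projection of all selected points covers at most a fraction $\eta$ of each $\ell_i$-square.*

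*Proof.* **Construction.** For each slope $p$, let $Z_p\subset\mathbb Z^3$ be the set of pairs $(m,c)$ of its tiles. Let $\eta_2>0$ be a constant, fixed in part (b) independently of $\delta$.

Process the levels $i=I+3,\dots,1$ in this order, and put $N=\ell_i/\lambda$. For each $\ell_i$-square and each $p$, consider the remaining part $Z$ of $Z_p$ over the square. While $E(Z)\ge\eta_2N^6$, apply Lemma 1 and remove the points of $Z$ in the resulting progression as a *piece*.

We have $|Z|=O(N^2)$ and $E(Z)\le|Z|^3$. Hence each piece has $\Omega(N^2)$ points, and $O(1)$ pieces are removed per square over all slopes. All pieces may be given the same rank $q$, which does not depend on $\delta$. The tiles that remain after level $i$ is processed are *rough* for $i$.

**Proof of (b).** In this part, $Z_p$ denotes its rough part. Let $X_p$ be the set of all $(m,c)$ whose tile of slope $p$ contains at least $\eta_1\lambda^2$ points of $Y_0$, where $\eta_1>0$ is a small constant. These tiles need not belong to the cover.

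We first claim that $\sum_p|X_p|=O(N^2)$. For $\lambda=1$, each point lies in $O(1)$ tiles, and the claim is clear. Otherwise $\lambda$ is large. By (A1), a tile has $O(\lambda(w+1))$ points within horizontal distance $w$ of any line. So each tile counted in $X_p$ contains $\Omega(\lambda^6)$ triples that span horizontal area $\Omega(\lambda^2)$. Each such triple lies in $O(1)$ tiles, and $Y_0$ has $O(\ell_i^2\lambda^4)$ triples of diameter $O(\lambda)$. The claim follows.

Define $R_p(m)=\max_c|(X_p+(m,c))\cap Z_p|$. The points that land in a given rough tile come from $O(1)$ tiles of the same slope. Each of those holds $O(\lambda^2)$ points, and only $O(N^2)$ rough tiles can be reached. The number of points that land in rough tiles is therefore at most

$$C\eta_1\ell_i^2+C\lambda^2\sum_p\ \sum_{\|m-\lfloor v_h/\lambda\rfloor\|_\infty\le2}R_p(m),\tag{2}$$

where $C$ does not depend on $\eta_1$ or $\eta_2$.

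Let $v_h$ range over one $\ell_i$-square. Only the parts of $Z_p$ over $O(1)$ such squares matter, and we restrict to them. Then $\sum_p|Z_p|=O(N^2)$.

If $|X_p|\le\eta_2^{1/4}N^2$, we use

$$\sum_mR_p(m)\le|X_p||Z_p|\le\eta_2^{1/4}N^2|Z_p|.$$

Otherwise we apply, square by square, the inequality $\sum_z|(X+z)\cap Z|^2\le E(X)^{1/2}E(Z)^{1/2}$. With Cauchy–Schwarz over the $O(N^2)$ values of $m$, it gives

$$\sum_mR_p(m)\le O\big(N|X_p|^{3/4}(\eta_2N^6)^{1/4}\big)\le O\big(\eta_2^{3/16}N^2|X_p|\big).$$

The mean of (2) is thus at most $(C\eta_1+O(\eta_2^{3/16}))\ell_i^2$, where the implied constant does not depend on $\eta_2$. Choose $\eta_1$ and then $\eta_2$ to make this at most $\eta^2\ell_i^2$. Markov's inequality gives $V$.

**Proof of (a).** Lift each piece to $\mathcal B\cap\mathbb Z^q$, using one preimage per point. Write $\Pi=(\mathsf m,\mathsf c)$ and extend it linearly to $\mathbb R^q$. Fix constants $1=t_0\gg t_1\gg\dots\gg t_{q+1}$, specified below, and define

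$$W(t,n)=\operatorname{span}\{x\in\mathbb Z^q\cap t\mathcal B:\ |\mathsf m(x)|\le n\}.$$

For an index $i$, put

$$n^-=\ell_{i-1}/\lambda,\qquad n=\ell_i/\lambda,\qquad n'=2\ell_{i+2}/\lambda,\qquad n^+=\ell_{i+3}/\lambda.$$

A piece is *special* for $i$ if it was removed at level $i$, $i+1$, or $i+2$. A piece removed at a higher level is special if $W(t_l,n^-)\ne W(t_l,n^+)$ for some $l$. The tiles that are neither rough nor special are *slab* tiles.

As its second argument grows, each $W(t_l,\cdot)$ changes at most $q$ times. So a piece is special for at most $3+4q(q+2)$ indices.

**Proof of (c).** Consider a slab piece, removed at a level with parameter $N\ge n^+$. It has $\Omega(N^2)$ points and $O(1)$ points for each value of $m$. It therefore contains $\Omega((N/n)^2)$ points whose values of $m$ are more than $6n$ apart. The translates of the set

$$\mathcal K=\{x\in\mathbb Z^q\cap5\mathcal B:\ |\mathsf m(x)|\le3n\}$$

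by these points are disjoint and lie in $6\mathcal B$, which has $O(N^2)$ lattice points. Hence $|\mathcal K|\le Cn^2$, with $C$ independent of the $t_l$.

Two consecutive members of the chain $W(t_0,n)\supseteq\dots\supseteq W(t_{q+1},n)$ coincide. So for some $l$ we have

$$W:=W(t_l,n^+)=W(t_{l+1},n^-).$$

Cover $\mathcal B$ by $O(t_l^{-q})$ translates of $t_l\mathcal B/2$, and divide the piece into groups accordingly. Two points of a group whose values of $m$ are within $n^+$ differ by an element of $W\cap t_l\mathcal B$.

By pigeonhole, some group has $\Omega((n^+)^2)$ distinct values of $m$ in a square of side $n^+/2$. The symmetric convex set $\mathsf m(W\cap t_l\mathcal B)$ contains their differences, so it contains a centered disc of radius $\Omega(n^+)\gg n'$. There is thus a linear map $\Lambda:\mathbb R^2\to W$ with $\mathsf m\circ\Lambda=\mathrm{id}$ that maps the disc of radius $n'$ into $t_l\mathcal B$.

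Write $\mathsf c\circ\Lambda(m)=\beta\cdot m$, and set

$$\phi=\mathsf c-\beta\cdot\mathsf m,\qquad T_0=\max\{\phi(x):\ x\in W\cap t_l\mathcal B,\ |\mathsf m(x)|\le n'\}.$$

Over an $\ell_{i+2}$-square, $\phi$ varies by at most $T_0$ on each group. The group therefore lies within vertical distance $T=T_0+2|\beta|+1$ of a plane of slope $p+\beta/\lambda$.

We next show that the values of $\phi$ are spread out. Suppose that $T_0>0$. Subtracting $\Lambda(\mathsf m(x))$ from a maximizer $x$ gives a point $x_0\in W\cap2t_l\mathcal B$ with $\mathsf m(x_0)=0$ and $\phi(x_0)=T_0$. Let $K_l$ be a large integer, and require $t_{l+1}\le t_l/(4qK_l)$.

The space $W$ has a basis of lattice vectors in $t_{l+1}\mathcal B$ with $|\mathsf m|\le n^-$. Round the points $\nu x_0/K_l$, for $1\le\nu\le K_l$, in this basis. The rounding errors lie in $W\cap qt_{l+1}\mathcal B$ and have $|\mathsf m|\le qn^-$. By the definition of $T_0$, they have $|\phi|\le T_0/(4K_l)$. We obtain $K_l$ lattice points in $3\mathcal B$, with $|\mathsf m|\le n$, whose values of $\phi$ are at least $T_0/(2K_l)$ apart.

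Now take the points of a group over an $\ell_i$-square whose values of $\phi$ lie in an interval shorter than $T_0/(2K_l)$. Their translates by those $K_l$ lattice points are disjoint and lie in one translate of $\mathcal K$. So there are at most $Cn^2/K_l$ such points.

Finally, let $T\ge K_*\ge20K_l$, and select an interval of offsets of length $T/K_*$. There are two cases.

- If $|\beta|\le T/(100K_l)$, then $T_0\ge T/2$. The tiles that meet the selection have values of $\phi$ in an interval of length $T/K_*+2|\beta|+1<T_0/(2K_l)$. Their projection has density at most $C/K_l$.
- Otherwise each tile meets the selection over a strip of relative width at most $(T/K_*+1)/|\beta|\le200K_l/K_*$.

There are $O(I)$ slab pieces over a square, and each has $O(t_l^{-q})$ groups. Choose $K_0,t_1,K_1,t_2,\dots$ in this order, with each $K_l$ a large multiple of $It_l^{-q}/\eta$. Choose $K_*$ last. The densities then sum to at most $\eta$. ∎

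### D. Proof of Theorem 4

**1) Linearization.** Place the origin at the point of $\Gamma$ over $(g^\circ o)_h$. Since $d^2/r=O(1/k)$, every pose under consideration satisfies $g(g^\circ)^{-1}y=y+u(y)+o(1)$ for $|y|=O(\rho)$, where

$$u(y)_h=t_h+zy_h+\tau y_3,\qquad u(y)_3=t_3+(\operatorname{Re}z)y_3-\tau\cdot y_h.\tag{3}$$

Here $z\in\mathbb C$ describes scale and spin, and $\tau\in\mathbb R^2$ describes tilt. We use the norm $\|u\|=|t|+\rho|z|+\rho|\tau|$.

Let $Y$ be the set of points of $g^\circ(A\cap P)$ within $O(k\lambda)$ of $\Gamma$. No other point contributes to $S_P$. By (A1), we have $|Y|\le C(\kappa)r^2$, and $Y$ has $O(\ell^2)$ points over any square of side $\ell\ge k\lambda$. We treat the two signs of $S_P$ separately. So we may assume, with $\varphi=\pm\varphi_j$, that

$$\sum_{y\in Y}\varphi(y+u(y))\ge\theta_1r^2/3.\tag{4}$$

**2) Four free parameters.** Consider two motions $u$ for which the vertical offsets of the displaced anchors from $\Gamma$ agree within $h$. Their difference $\Delta u$ satisfies $|\Delta u_3|\le s|\Delta u_h|+h$ at the three anchors. The anchors form a well-shaped triangle of size $\rho$ and have heights at most $3s\rho$. Solving (3) for $\Delta t_3$ and $\Delta\tau$ gives, for small $s$,

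$$|\Delta t_3|+\rho|\Delta\tau|\le C\big(s|\Delta t_h|+s\rho|\Delta z|+h\big),\tag{5}$$

with $C$ absolute.

Let $\lambda_*=c\lambda$, where the small constant $c$ is chosen in step 5. Split the consistent motions into $O(L^{3\alpha})$ families within which $h\le s\lambda_*$. On a $\lambda_*$-separated subset of a family, the term $h$ in (5) can be absorbed. On such a subset, $(t_3,\rho\tau)$ is therefore a $Cs$-Lipschitz function of $(t_h,\rho z)$, again with $C$ absolute.

**3) Regular indices.** Call an index $i$ *regular* for $u$ if at most $\eta r^2$ of the points $y+u(y)$ lie in tiles that are special for $i$. Each point lies in $O(1)$ tiles. By Lemma 10(a), each $u$ has at most $C_3$ irregular indices, where $C_3\ge1$ does not depend on $\delta$. We now fix $\delta=\alpha/(4C_3)$.

Split each family into $O(1)$ parts according to its set of regular indices, and fix one part $\mathcal U$. Steps 4 and 5 prove the following.

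*Claim.* Let $\ell_{i+1}\le D<\ell_{i+2}$ and $D=O(k\lambda)$, with $i\ge1$ regular. Then the part of $\mathcal U$ in any ball of radius $D$ is covered by balls whose radii $D'$ lie in $[\lambda_*,DL^{-\delta/2}]$ and satisfy $\sum(D'/D)^{2+e}=\tilde O(1)$.

**4) Reduction to planar images.** As $u$ ranges over the ball, each point $y+u(y)$ stays over $O(1)$ of the $\ell_{i+2}$-squares. It can therefore meet only $O(1)$ groups of slab tiles.

For each such group, divide $[-T,T]$ into $O(1)$ intervals of length at most $T/K_*$. If $T<K_*$, make the intervals so short that $\varphi$ varies by at most $\eta$ over their length. The *pattern* of $u$ at $y$ records, for each of these groups, which interval contains the offset of $y+u(y)$, if any.

On any $m$ points of $Y$, the patterns are determined by $O(m)$ hyperplanes in $\mathbb R^7$, so there are $O(m^7)$ of them. Take a maximal set of motions whose patterns differ pairwise at more than $\eta r^2$ points. This set has polynomial size, so some $O(\log L)$ points of $Y$ distinguish all its members. Its size is therefore $\tilde O(1)$.

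Assign each motion to a member from which it differs at no more than $\eta r^2$ points, and fix one of the resulting classes. Using the pattern of its representative, we define a function $\Psi_y$ on $\mathbb R^2$ for each $y\in Y$.

- Suppose that the pattern selects an interval for some group with $T<K_*$. Let $\pi$ be the plane through the middle of that interval, and set $\Psi_y(x)=\varphi(x,\pi(x))+\eta$. By Proposition 2, its mean on each $\ell_i$-square has magnitude at most $3\eta$.
- Otherwise let $\Psi_y$ be $M$ times the indicator of the union of two sets. The first is the projection of the selected parts of the groups. The second is $y_h+V$, where $V$ comes from Lemma 10(b) for the points of $Y$ in the $\ell_i$-cube containing $y$. By Lemma 10, the mean on each $\ell_i$-square is at most $5M\eta$.

For $u$ in the class, we have $\varphi(y+u(y))\le\Psi_y((y+u(y))_h)$ except at three kinds of points:

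- at most $\eta r^2$ points whose pattern differs from that of the representative;
- at most $\eta r^2$ points that land in special tiles;
- points that land in rough tiles although $u(y)_h\notin V$.

The motion $u$ varies by $o(1)$ on an $\ell_i$-cube. By Lemma 10(b), each cube thus contains at most $\eta\ell_i^2$ points of the third kind. Since $\ell_i\gg\lambda^+$, only $C(\kappa)(r/\ell_i)^2$ displaced cubes come near enough to $\Gamma$ to meet a tile. There are therefore at most $C(\kappa)\eta r^2$ exceptions in total.

On each $\lambda$-square, $\Psi_y$ is within $\eta$ of a step function on an arrangement of $O(1)$ lines. Replace it by the majorant $\sup_{x'}(\Psi_y(x')-C|x-x'|/\lambda)$. For a large constant $C$, this changes the means by at most $C(\kappa)\eta$. Then multiply by a smooth cutoff at scale $D$ that equals $1$ on the relevant disc of radius $O(D)$.

The resulting functions, still denoted by $\Psi_y$, are bounded by $C(\kappa)$, are $O(1/\lambda)$-Lipschitz, and are supported on discs of radius $O(D)$. Their means on $\ell_i$-squares have magnitude at most $C(\kappa)\eta$. Replacing $y_3$ by $F(y_h)$ changes $u(y)_h$ by $o(1)$. So (4) gives

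$$\sum_{y\in Y}\Psi_y\big(y_h+t_h+zy_h+\tau F(y_h)\big)\ge\theta_1r^2/4.\tag{6}$$

**5) Orthogonality.** Let $G$ be a real Schwartz function on $\mathbb R^2$ whose Fourier transform equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Let $G_w(x)=w^{-2}G(x/w)$.

Choose $c$ in $\lambda_*=c\lambda$ so that $\|\Psi_y-\Psi_y*G_{\lambda_*}\|_\infty\le\eta$. For $w$ comparable to $DL^{-\delta/2}\gg\ell_i$, the bound on the means gives $\|\Psi_y*G_w\|_\infty\le C(\kappa)\eta$. Telescope between these two scales. For each $u$ satisfying (6), there is then a radius $D'=2^\nu\lambda_*\le DL^{-\delta/2}$ with

$$|\Phi(u)|\ge\Omega(r^2/\log L),\tag{7}$$

where $\Phi$ is the left side of (6) with each $\Psi_y$ replaced by $\Psi_y*(G_{D'}-G_{2D'})$.

Fix $D'$ and put $K=D/D'=O(k)$. Let $\psi_y$ be this convolution with its argument measured in units of $D'$. Then $\|\psi_y\|_2^2=O(K^2)$, and $\hat\psi_y$ is supported in $\frac12\le|\xi|\le2$.

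By Fourier inversion, $\Phi(u)=\int\mathbf e(x\cdot v)\,d\mu(x)$ with $v=(t_h,\rho z,\rho\tau)/D'$. Here $\mu$ is the sum over $y$ of the images of the measures $\hat\psi_y(\xi)\,\mathbf e(\xi\cdot y_h/D')\,d\xi$ under the maps

$$\xi\longmapsto\big(\xi,\ \overline{y_h}\,\xi/\rho,\ F(y_h)\,\xi/\rho\big).$$

The first four coordinates determine $y_h/\rho$ in a Lipschitz way, and $|F(y_h)|\le s\rho$. So $\mu$ lives on a bounded $Cs$-flat set, with $C$ absolute.

A $(1/K)$-cube $Q$ confines $\xi$ to a set of area $O(K^{-2})$. It confines $y_h$ to a square of side $O(\rho/K)$, over which $Y$ has $O(r^2/K^2)$ points. Cauchy–Schwarz gives

$$\sum_Q|\mu|(Q)^2\le O(r^2K^{-4})\sum_y\|\psi_y\|_2^2=O(r^4K^{-2}).$$

Take a maximal $D'$-separated set of motions in the class that satisfy (7). By step 2, their points $v$ form a $Cs$-flat set over a cube of side $O(K)$, with $O(1)$ points over each unit cube. After splitting both sets into $O(1)$ parts, Lemma 9 gives

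$$\sum_u|\Phi(u)|^2=O(K^{2+e}r^4),\qquad e=O(1/\log(1/s)).$$

By (7), the separated set has $\tilde O(K^{2+e})$ elements. Summing over the radii $D'$ and the classes proves the Claim.

**6) Iteration.** Start with a ball of radius $O(d)$ that contains $\mathcal U$. Repeatedly subdivide every ball of radius $D\ge\ell_2$.

If its index is regular, use the Claim. Otherwise use step 2 to cover its part of $\mathcal U$ by $O(L^{4\delta})$ balls of radius $DL^{-\delta}$. A regular step multiplies the sum of the $(2+e)$-th powers of the radii by $\tilde O(1)$. An irregular step multiplies it by $O(L^{2\delta})$.

Each branch has $O(1)$ steps and uses each irregular index at most twice. The final sum is therefore at most

$$\tilde O(L^{4C_3\delta})\,d^{2+e}=\tilde O(L^\alpha)\,d^{2+e}.$$

The final radii lie between $\lambda_*$ and $\ell_2=O(\lambda L^{2\alpha})$. So there are $\tilde O(L^\alpha)(d/\lambda)^{2+e}$ final balls, and each meets $O(L^{14\alpha})$ cells. ∎

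### E. Proof of Theorem 5

Fix an active pose $g^\circ$. We show that one trial keeps a cell containing $g^\circ$ at every level, within the time bound, with probability at least $(\log L)^{-O(1)}$.

**1) The seed.** Choose the sign in $w(a)=\pm\varphi_j(g^\circ a)$ so that $\sum_aw(a)\ge\theta L^2$. Fix $r_0$, and call an $r_l$-cube *weak* if it contains an inlier and the sum of $w$ over it is less than $\theta_1r_l^2$.

There are at most $1/\omega$ levels. Each has at most $C(\kappa)(L/r_l)^2$ cubes that contain an inlier. The maximal weak cubes are disjoint, so together they contribute at most $\theta L^2/2$. Hence at least $\theta L^2/(2M)$ inliers lie in no weak cube.

**2) The anchors.** Call an inlier *dense* if, for each power of two $r\in[k\lambda,L]$, its $r$-cube contains at least $r^2/\log^2L$ inliers. Only $O(L^2/\log L)$ inliers are not dense. Let $X\subset\mathbb R^2$ be the set of points $(g^\circ a)_h$ with $a$ dense.

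Call a dense inlier $a$ *exposed* at scale $r$ if some point within $2\rho$ of $(g^\circ a)_h$ is farther than $\rho/20$ from $X$, where $\rho=\sigma^\circ r$. In that case the set

$$U_r=\{x:\ \rho/40\le\operatorname{dist}(x,X)\le\rho/10\}$$

contains a disc of radius $\rho/40$ within $3\rho$ of $(g^\circ a)_h$. By (A1), at most $O(\operatorname{area}U_r)$ inliers are exposed at scale $r$. The sets $U_r$ have bounded overlap over powers of two, so their areas sum to $O(L^2)$.

The $\log_2k$ choices of $r_0$ use disjoint sets of scales. For one of them, only $O(L^2/\log L)$ inliers are exposed at any of its scales. For this $r_0$, with constant probability the seed is dense, is never exposed, and lies in no weak cube.

For such a seed, each of the three target positions for the anchors of $P_l$ is within $\rho/20$ of the projection of a dense inlier. Every inlier in the $(r_l/64)$-cube of that inlier is a valid anchor. So step 2 draws anchors at all levels with probability at least $(\log L)^{-O(1)}$. On this event, every cell containing $g^\circ$ passes its test.

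**3) Branching.** If $j=J$, then $r_1\ge L$ and step 4 is empty. So let $j<J$, and fix $P=P_l$ and its anchors. Given $P$, the anchors are drawn independently of the seed.

Every passing child of a cell containing $g^\circ$ contains a consistent pose within $O(k\lambda)$ of $g^\circ$. All poses of that child move the seed to within $O(\lambda)$ of $g^\circ a$.

Take a consistent pose whose distance from $g^\circ$ is comparable to $d$, where $d$ exceeds a large multiple of $\lambda^+$. Suppose that its motion $u$ satisfies $|u(g^\circ a)|=O(\lambda)$ for some inlier $a\in P$. Then $|t_h|\le C\rho(|z|+|\tau|)+O(\lambda)$, with $C$ absolute. Inequality (5), applied to $u$ and $0$ with $h=O(\lambda^+)$, now gives $|\tau|\le|z|$ and $\rho|z|=\Omega(d)$.

By (3), the images of two such inliers satisfy

$$|z||\Delta y_h|\le|\tau|\big(s|\Delta y_h|+O(\lambda^+)\big)+O(\lambda).$$

All such inliers therefore lie in a ball of radius $O(r\lambda^+/d)$, and there are $O((r\lambda^+/d)^2)$ of them.

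Multiply this by the count in Theorem 4 and sum over dyadic $d$. The cells within $O(\lambda^+)$ of $g^\circ$ add $O(L^{7\alpha})$ for each inlier. Summed over all inlier seeds in $P$, the number of passing children is thus at most $r^2k^eL^{O(\alpha)}$.

For a large absolute $C_2$, at most $r^2L^{-\alpha}$ inlier seeds in $P$ exceed the limit in step 4. Over all cubes and levels, this event has probability $O(L^{-\alpha})$. That is negligible compared with $(\log L)^{-O(1)}$.

**4) Running time.** We carry out step 3 by halving. At widths $d=r_0,r_0/2,\dots,\lambda^+$, we keep the $(P_0,d)$-cells that map the triple within $O(d)$ of the sheet. We then subdivide to width $\lambda$.

Suppose that the triple consists of anchors. At resolution $d$, the first anchor has $O((L/d)^2)$ possible images, and the second then has $O((r_0/d)^2)$. The third lies within $O(d)$ of a circle of radius $\Theta(r_0)$ around the line through the first two.

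When $d\ll r_0$, this line is nearly horizontal, and $\Gamma$ can meet the circle only near its two horizontal radii. The circle is nearly vertical there, so it crosses $\Gamma$ transversally. The third anchor therefore has $O(1)$ possible images, and the three images determine $O(1)$ cells. Step 3 takes time

$$\tilde O\big(L^2r_0^2\lambda^{-4}L^{7\alpha}\big)=L^{2+O(\omega)}.$$

Step 4 has at most $1/\omega$ rounds. It multiplies the size of the list by at most $(k^eL^{C_2\alpha})^{1/\omega}=L^{e+C_2\omega}$. Each listed cell costs $\tilde O(k^4)$ time in steps 4 and 5. The total is $L^{2+e+O(\omega)}$.

Finally, choose one active pose in each global cell that has one. There are polynomially many such cells. With high probability, $\tilde O(1)$ independent trials succeed for all of them. ∎

### F. Proofs of Theorem 6 and Corollary 7

**A fact about convex sets.** Suppose that a convex set $E$ meets $N$ cells of a grid in $\mathbb R^7$. We claim that each cell $Q$ contains at most a fraction $6^7/N$ of its volume, measured in the affine hull of $E$.

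Indeed, at least $N/3^7$ of the cells have indices that are congruent modulo $3$. Pick a point $x\in E$ in each of them. The sets $(x+(E\cap Q))/2$ are disjoint subsets of $E$, and each has at least $2^{-7}$ times the volume of $E\cap Q$. This proves the claim.

**Correctness.** Condition on the success of Propositions 2 and 3 and of Theorem 5. Let $g^\star$ be optimal. If $S(g^\star)\le\varepsilon L^2$, every admissible output is correct.

Otherwise $g^\star$ is active in the top band of some sheet. Let $j$ be the smallest index such that $g^\star$ lies in a cell $Q\in\mathcal C_j$. Let $E\subseteq Q$ be a polytope of Algorithm 2 that contains $g^\star$.

By minimality, $g^\star$ is inactive in every band with index $i<j$. Since $f=f_j+\sum_{i<j}\varphi_i$ on each sheet,

$$S_j(g^\star)\ge S(g^\star)-\kappa J\theta L^2.$$

For each $i<j$, the cells of $\mathcal L_i$ inside $Q$ cover less than a fraction $1/(2J)$ of $E$. Otherwise, by the fact above, $E$ would meet at most $2J\cdot6^7n_i(Q)$ cells of width $\lambda_i$. The algorithm would then add a cell containing $g^\star$ to $\mathcal C_i$, contradicting minimality.

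So at least half of $E$ consists of poses $g$ that are inactive in all bands with $i<j$. Each such pose satisfies

$$S(g)\ge S_j(g)-\kappa J\theta L^2\ge S(g^\star)-(2\kappa J+1)\theta L^2.$$

With high probability, one of them is drawn as a candidate. The final selection loses at most another $2\theta L^2$, so the total loss is at most $\varepsilon L^2$.

**Running time.** We enumerate the cells that meet a polytope by repeated halving and linear programming in fixed dimension, and we stop as soon as the limit is exceeded. A polytope is sampled uniformly by triangulating it. Candidates are scored by Proposition 3 with $j=0$.

Each cell has $\tilde O(1)$ polytopes, and $\sum_{Q\in\mathcal C_j}n_i(Q)=O(|\mathcal L_i|)$. Hence $|\mathcal C_i|=\tilde O(|\mathcal L_i|)$. The total time is

$$\tilde O\big(L^{2+e+O(\omega)}\big)=O\big(L^{2+C_0/\log(1/s)}\big).$$

This proves Theorem 6. ∎

**Piecewise smooth scans.** Choose $s\le s_0$ with $C_0/\log(1/s)\le\gamma$. For a small $c>0$, only $O(1/c)$ of the $(cL)$-cubes lie within $cL$ of the dilated exceptional curves. By (A1), they contain $O(cL^2)$ points of $B$.

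Deleting one point of $B$ changes any score by at most $C(\kappa)$. So for a small enough constant $c$, deleting all these points changes every score by at most $\varepsilon L^2/3$.

The remaining points lie near the dilate of a compact subset of an embedded $C^1$ surface. There is therefore a constant $c'>0$ such that the remaining points in each $(c'L)$-cube satisfy (A2) with slope $s$, for a frame from a fixed finite set. This gives a $(\kappa',s)$-instance for a constant $\kappa'$.

There are only $O(1)$ ways to choose the deleted cubes and the frames. Run SPROUT with accuracy $\varepsilon/3$ on each choice, stop each run at its time bound, and evaluate the outputs on the original instance. The best output has error at most $\varepsilon L^2$ with high probability. If $n\ge L^2/\kappa$, replacing $\varepsilon$ by $\varepsilon/\kappa$ gives error $\varepsilon n$ in time $O(n^{1+\gamma})$. ∎
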